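\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\def\dd{\mathinner{.\,.}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\tc}{\mathtt{c}}
\newcommand{\sa}{\texttt{\#}}
\newcommand{\sz}{\texttt{\$}}

\title{Palindromic Length in MPC and Beyond:\\ Hardness and Additive Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle

\begin{abstract}
The \emph{palindromic length} of a string $S$ of length $n$ is the least number of palindromes whose concatenation is $S$. It is determined by the maximal palindromes of $S$, which can be found in $\cO(1)$ rounds in the \emph{Massively Parallel Computation} (MPC) model [Pissis, 2025; Charalampopoulos, Gorbachev, Kociumaka, and Pissis, 2026].

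We show that minimum palindromic factorizations simulate nondeterministic programs with one bounded counter. As a result, deciding whether the palindromic length of a binary string is at most a given number is $\mathsf{NL}$-complete. Let $s=n^{1-\epsilon}$ be the memory per machine. For every $\epsilon\in(0.5,1)$, the one cycle versus two cycles conjecture (for polynomially many machines) rules out an exact algorithm with $o(\log n)$ rounds, even with polynomial total memory. It also rules out additive error $n/s^{2+\eta}$, for any constant $\eta>0$ with $s^{2+\eta}\leq n$. Conversely, for all constants $\epsilon\in(0,1)$ and $\eta>0$, we achieve additive error $\cO(n/s^{1/2-\eta})$ deterministically in $\cO(1)$ rounds and $\cO(n)$ total memory.

The same simulation shows that the problem is $\mathsf{NP}$-complete for run-length encoded ternary strings and $\mathsf{PSPACE}$-complete for grammar-compressed binary strings. Under the Strong Exponential Time Hypothesis, the palindromic length of a dynamic binary string cannot be maintained in $\cO(n^{1-\delta})$ time per operation after polynomial preprocessing, for any $\delta>0$.
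\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{palindromic factorization} of a string $S$ of length $n$ writes $S$ as a concatenation of nonempty palindromes. The \emph{palindromic length} problem asks for the least number $\pl(S)$ of factors in such a factorization. Algorithms for factoring strings into palindromes go back to Knuth, Morris, and Pratt~\cite{KMP77} and to Galil and Seiferas~\cite{GS78}. Fici et al.~\cite{FGKK14} and I et al.~\cite{ISI14} computed $\pl(S)$ in $\cO(n\log n)$ time. Borozdin et al.~\cite{BKRS17} reached $\cO(n)$ time in the word RAM model, and Rubinchik and Shur~\cite{RS20} did the same for factorizations with a prescribed number of factors. Sequentially, the problem is thus as easy as the \emph{longest palindromic substring} (LPS) problem~\cite{Man75}. The LPS problem remains easy in other settings. It takes polynomial time on grammar-compressed strings~\cite{MII09}, and sublinear~\cite{ACPR20}, in fact polylogarithmic~\cite{AB19}, time per substitution on dynamic strings.

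Our main setting is the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV10,GSZ11,ANOY14}. The input is spread over machines with $\cO(s)$ words of memory each, where $s:=n^{1-\epsilon}$ for a constant $\epsilon\in(0,1)$. A round consists of local computation followed by an exchange of messages, in which a machine sends and receives $\cO(s)$ words. The cost measures are the number of rounds and the total memory. A superconstant lower bound on the number of rounds in this model normally rests on a hypothesis. We use the standard one, the \emph{one cycle versus two cycles conjecture}, in the form that allows polynomially many machines~\cite{GKU19,NS22}.

\paragraph{State of the Art.} Gilbert et al.~\cite{GHSS23} gave a randomized $\cO(1)$-round algorithm for LPS when $\epsilon\leq 0.5$. For the same range, Pissis~\cite{Pis25} computed all maximal palindromes in $\cO(1)$ rounds with linear total time and memory. He asked whether randomization and the restriction on $\epsilon$ can be avoided. Charalampopoulos, Gorbachev, Kociumaka, and Pissis~\cite{CGKP26} removed both. They also obtained $\cO(1)$ rounds and near-linear total memory for suffix trees, longest common substring, dictionary matching and, when $\epsilon<0.5$, the LZ77 factorization.

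The maximal palindromes describe every palindromic fragment of $S$, so palindromic length is a natural next problem. We know of no earlier MPC result for it, and of no earlier classification of its parallel, compressed, or dynamic complexity. The closest hardness result is by Bannai et al.~\cite{BGI15}, who showed that factoring a string into \emph{pairwise distinct} palindromes is $\mathsf{NP}$-complete. Bathie, Ellert, and Starikovskaya~\cite{BES24} compute $k=\pl(S)$ in $\cO(6^{k^2}\log^{\lceil k/2\rceil}n)$ working space, which is small only for small $k$. Palindromic length in free groups, where factors may cancel, is a different problem; see~\cite{DFNT26}. Outside palindromes, LZ78 parsing is a known example of a factorization that is easy sequentially but $\mathsf{P}$-complete~\cite{DeA94}.

\paragraph{Our Contributions and Paper Organization.} We prove that a minimum palindromic factorization can execute a nondeterministic program with one bounded counter. The value of the counter is the position of a cut inside a run of equal letters. This separates palindromic length from LPS, under standard assumptions, in each of the settings above.
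\begin{itemize}
\item \emph{Parallel complexity.} Given a binary string $S$ and an integer $k$, deciding whether $\pl(S)\leq k$ is $\mathsf{NL}$-complete (Theorem~\ref{the:nl}). Under the cycle conjecture, for every $\epsilon\in(0.5,1)$, no MPC algorithm with polynomial total memory computes $\pl(S)$ in $o(\log n)$ rounds. The same holds for additive error $n/s^{2+\eta}$, for any constant $\eta>0$ with $s^{2+\eta}\leq n$ (Theorem~\ref{the:mpc}). With polynomial total memory, $\cO(\log n)$ rounds suffice.
\item \emph{Approximation in MPC.} For all constants $\epsilon\in(0,1)$ and $\eta>0$, a factorization with $\pl(S)+\cO(n/s^{1/2-\eta})$ factors can be found deterministically in $\cO(1)$ rounds and $\cO(n)$ total memory (Theorem~\ref{the:apx}). For $\epsilon>0.5$ and under the conjecture, the best additive error attainable in $\cO(1)$ rounds is therefore $n/s^{\Theta(1)}$.
\item \emph{Compressed strings.} The decision problem is $\mathsf{NP}$-complete for run-length encoded ternary strings and $\mathsf{PSPACE}$-complete for binary strings given by straight-line programs (Theorem~\ref{the:compressed}).
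\item \emph{Dynamic strings.} Under the Strong Exponential Time Hypothesis (SETH), no data structure with polynomial preprocessing time maintains the palindromic length of a binary string under substitutions in $\cO(n^{1-\delta})$ time per operation, for any $\delta>0$ (Theorem~\ref{the:seth}). Recomputing from scratch thus has the optimal exponent.
\end{itemize}
We do not determine the round complexity of the exact problem for $\epsilon\leq 0.5$. Section~\ref{sec:prel} collects definitions and known results. Section~\ref{sec:red} contains the simulation and the lower bounds, Section~\ref{sec:algo} the approximation algorithm, and Section~\ref{sec:con} open questions.

\section{Basics}\label{sec:prel}

\paragraph{Strings.} Let $S=S[0]\cdots S[n-1]$. We call the integers in $[0,n]$ \emph{cuts}. Two cuts $p\leq q$ delimit the \emph{fragment} $S[p\dd q):=S[p]\cdots S[q-1]$, whose \emph{midpoint} is $(p+q)/2$. A \emph{palindrome} is a string equal to its reverse. A palindromic fragment is \emph{maximal} if it is the longest one with its midpoint. The empty string has palindromic length $0$. The \emph{run-length encoding} of $S$ lists its maximal runs of equal letters, with their lengths in binary. A \emph{straight-line program} (SLP) for $S$ is an acyclic context-free grammar, with one production per nonterminal, that generates $S$.

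\begin{fact}[cf.~\cite{BKRS17,Saa17}]\label{fct:lip}
Adding or deleting one letter at either end of a string increases its palindromic length by at most $1$.
\end{fact}

Indeed, a new letter can form its own factor, and deleting the last letter of a factor $xPx$ leaves the two palindromes $x$ and $P$.

\paragraph{MPC Tools.} Sorting and prefix sums take $\cO(1)$ rounds and linear total memory, deterministically, whenever the memory per machine is at least a fixed positive power of the data size~\cite{Goo99,GSZ11}. Hence so do batches of table lookups and predecessor searches.

\begin{fact}[{\cite[Theorem~1.6]{CGKP26}}]\label{fct:maxpal}
For every constant $\epsilon\in(0,1)$, the maximal palindromes of a length-$n$ string can be computed deterministically in $\cO(1)$ MPC rounds with $\cO(n)$ total memory.
\end{fact}

\paragraph{Sources of Hardness.} Reachability in directed graphs is $\mathsf{NL}$-complete under logspace reductions. It remains so when the vertices are $0,\ldots,V-1$, the source is $0$, and every edge $(x,y)$ has $x<y$. We call such a graph \emph{ordered}. (Given an $N$-vertex graph, take $N$ layers of copies of its vertices, and join each vertex to itself and to its out-neighbors in the next layer.)

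\begin{conjecture}[One cycle versus two cycles; see~\cite{GKU19,NS22}]\label{con:cycle}
For every constant $\delta>0$, no MPC algorithm with $\cO(N^{1-\delta})$ memory per machine and $N^{\cO(1)}$ machines distinguishes, with high probability and in $o(\log N)$ rounds, one cycle on $N$ vertices from two cycles on $N/2$ vertices each.
\end{conjecture}

A \emph{bounded one-counter automaton} has a finite set of locations and a counter with values in $[0,b]$. A transition $(i,p,g_1,g_2,j)$ leads from the state $(i,x)$ to the state $(j,x+p)$, provided that $g_1\leq x\leq g_2$ and $x+p\in[0,b]$. All numbers are written in binary.

\begin{fact}[Fearnley and Jurdzi\'nski~\cite{FJ15}]\label{fct:fj}
Deciding whether a bounded one-counter automaton can reach a given state from its initial location and counter value $0$ is $\mathsf{PSPACE}$-complete.
\end{fact}

Finally, SETH~\cite{IP01} asserts that there is no $\delta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas on $\nu$ variables can be decided in $\cO(2^{(1-\delta)\nu})$ time.

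\section{The Reductions}\label{sec:red}

\paragraph{Combinatorial Insights.} We start with the alphabet $\{\ta,\tb,\tc\}$ and call the occurrences of $\tb$ and $\tc$ \emph{markers}. Two palindromes can share three equal markers in two ways, and this gives us a nondeterministic choice.

\begin{lemma}\label{lem:gadget}
Let $\mathtt{m}\in\{\tb,\tc\}$, let $e,f,y,z\geq0$, and let $G=\mathtt{m}\,\ta^e\,\mathtt{m}\,\ta^f\,\mathtt{m}$. The string $\ta^yG\,\ta^z$ is a concatenation of two palindromes, each containing a marker, if and only if $y+z\in\{e,f\}$.
\end{lemma}

\begin{proof}
If the first factor has one marker, the factors are $\ta^y\mathtt{m}\ta^i$ and $\ta^{e-i}\mathtt{m}\ta^f\mathtt{m}\ta^z$, for some $i\in[0,e]$. Both are palindromes exactly when $i=y$ and $e-i=z$. Such an $i$ exists if and only if $y+z=e$. Symmetrically, the first factor can have two markers if and only if $y+z=f$.
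\end{proof}

A \emph{counter program} with $T\geq1$ steps consists of nonempty integer intervals $I_t=[l_t,r_t]$, for $t\in[0,T]$, and two distinct integer \emph{increments} $u_t,v_t\leq r_t-l_{t-1}$, for $t\in[1,T]$. The intervals $I_0$ and $I_T$ are singletons. We write step $t$ as $(u_t,v_t,I_t)$. An \emph{execution} is a sequence $x_0,\ldots,x_T$ with $x_t\in I_t$ for all $t$, and $x_t-x_{t-1}\in\{u_t,v_t\}$ for $t\geq1$.

Given such a program, let $\mathtt{m}_t:=\tb$ for odd $t$ and $\mathtt{m}_t:=\tc$ for even $t$. We define the \emph{gadget} $G_t$ by
\[
e_t:=r_t-l_{t-1}-u_t,\qquad f_t:=r_t-l_{t-1}-v_t,\qquad
G_t:=\mathtt{m}_t\,\ta^{e_t}\,\mathtt{m}_t\,\ta^{f_t}\,\mathtt{m}_t .
\]
The exponents $e_t$ and $f_t$ are nonnegative and distinct, so no gadget is a palindrome. The string of the program is
\[
W:=G_1\,\ta^{r_1-l_1}\,G_2\,\ta^{r_2-l_2}\cdots\ta^{r_{T-1}-l_{T-1}}\,G_T .
\]

\begin{lemma}\label{lem:structural}
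We have $\pl(W)\geq 2T$, with equality if and only if the program has an execution.
\end{lemma}

\begin{proof}
We first show that a palindromic fragment $P$ of $W$ has at most two markers, and that they belong to one gadget. Erasing the letters $\ta$ from $P$ leaves a palindrome $P'$ that occurs in $\tb\tb\tb\tc\tc\tc\tb\tb\tb\cdots$. Suppose that $P$ has markers of two gadgets. Then $P'$ contains both letters, so it has an odd number of runs, and at least three. Its middle run consists of all three markers of some $G_t$. The reflection of $P$ exchanges the first and the third of them, so $G_t$ is a palindrome, a contradiction. We reach the same contradiction if the markers of $P$ are exactly the three markers of one gadget.

In any palindromic factorization of $W$, the markers of each gadget thus occupy at least two factors, and different gadgets occupy different factors. Hence $\pl(W)\geq 2T$. There are exactly $2T$ factors if and only if each gadget occupies two factors and no factor is free of markers. Equality therefore holds if and only if we can place one cut in each string $\ta^{r_t-l_t}$, possibly at one of its ends, so that each of the $T$ resulting pieces is a concatenation of two palindromes with markers.

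Describe the cut in $\ta^{r_t-l_t}$ by the number $x_t\in I_t$ for which $r_t-x_t$ of these letters lie to its left and $x_t-l_t$ lie to its right. Let $x_0$ and $x_T$ be the only elements of $I_0$ and $I_T$. Then piece number $t$ is
\[
\ta^{x_{t-1}-l_{t-1}}\,G_t\,\ta^{r_t-x_t}.
\]
By Lemma~\ref{lem:gadget}, it splits as required if and only if $(r_t-l_{t-1})-(x_t-x_{t-1})\in\{e_t,f_t\}$. This is the condition $x_t-x_{t-1}\in\{u_t,v_t\}$.
\end{proof}

For example, take $I_0=\{0\}$ and the steps $(0,1,[0,2])$ and $(0,2,\{2\})$. Then $W=\mathtt{baabab}\,\mathtt{aa}\,\mathtt{caacc}$, and the execution $0,0,2$ corresponds to the factorization $\mathtt{b}\cdot\mathtt{aababaa}\cdot\mathtt{caac}\cdot\mathtt{c}$.

A step applies the same range test to both of its choices. We next obtain tests that depend on the choice. A \emph{rule} on $[0,V)$ is a triple of integers $(\alpha,\beta,w)$ with $\alpha\leq\beta$ such that $[\alpha,\beta]$ and $[\alpha+w,\beta+w]$ are contained in $[0,V)$. It can be applied to any $x\in[\alpha,\beta]$ and produces $x+w$. A \emph{rule list} $\cL$ is a sequence of rules together with a target $\tau\in[0,V)$. It \emph{accepts} if some subsequence of its rules, applied in order, takes $0$ to $\tau$.

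\begin{lemma}\label{lem:rules}
For every list $\cL$ of $E$ rules on $[0,V)$, there is a string $W_\cL$ over $\{\ta,\tb,\tc\}$ of length $\cO(V(E+1))$, with $9E+3$ markers, such that $\pl(W_\cL)\geq 6E+2$, with equality if and only if $\cL$ accepts.

Moreover, $W_\cL=X_1\cdots X_E\,Y$, where each part has $\cO(1)$ runs. The runs of $X_i$ are computed with $\cO(1)$ arithmetic operations from $V$, rule number $i$, and the parity of $i$. Those of $Y$ are computed likewise from $V$, $\tau$, and the parity of $E$.
\end{lemma}

\begin{proof}
Let $K:=2V$ and $I_0:=\{0\}$. We replace every rule $(\alpha,\beta,w)$ by the three steps
\[
\bigl(0,\;K,\;[0,K+\beta]\bigr),\qquad
\bigl(0,\;-2K,\;[\alpha-K,V-1]\bigr),\qquad
\bigl(0,\;K+w,\;[0,V-1]\bigr),
\]
and we finish with the step $(0,-K,\{\tau\})$. The interval preceding each triple, and the one preceding the final step, has left endpoint $0$. The requirement $u_t,v_t\leq r_t-l_{t-1}$ is then immediate, except for the third step, where it reads $\alpha+w\leq V-1$ and holds by the definition of a rule. The increments are distinct because $|w|<V$. We thus have a counter program with $T=3E+1$ steps.

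Suppose that the counter enters a triple with a value $x\in[0,V)$. There are two cases.
\begin{description}
\item[Case A:] The first step adds $0$. The second step must add $0$, since $x-2K<\alpha-K$. So must the third, since $x+K+w>V$. These choices are all valid, and the value remains $x$.
\item[Case B:] The first step adds $K$, which is valid if and only if $x\leq\beta$. The second step must add $-2K$, since $x+K\geq V$. This is valid if and only if $x\geq\alpha$. The third step must add $K+w$, since $x-K<0$. The result is $x+w\in[0,V)$.
\end{description}
The triple therefore either skips the rule or applies it. The final step can be taken exactly when the value is $\tau$. Hence the program has an execution if and only if $\cL$ accepts. Let $W_\cL$ be its string, and apply Lemma~\ref{lem:structural}. The part $X_i$ consists of the three gadgets of rule $i$, each with the letters $\ta$ that follow it, and $Y$ is the last gadget. All exponents are $\cO(V)$.
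\end{proof}

We need two more tools: one to combine instances and one to pass to a binary alphabet.

\begin{fact}\label{fct:sep}
Let $W_0,\ldots,W_m$ be strings over $\{\ta,\tb,\tc\}$, with $W_1,\ldots,W_{m-1}$ nonempty, and let $\sa$ and $\sz$ be new letters. Then $\pl(W_0\,\sa\sz\,W_1\,\sa\sz\cdots\sa\sz\,W_m)=2m+\sum_i\pl(W_i)$.
\end{fact}

\begin{proof}
The string $\sz\sa$ does not occur, so no palindromic fragment contains $\sa\sz$. In such a fragment, $\sa$ can thus occur only as the last letter. It is then also the first letter, so the fragment has length $1$. The argument for $\sz$ is symmetric. Each new letter is therefore a factor of its own in every palindromic factorization.
\end{proof}

Let $h$ be the morphism that maps $\ta,\tb,\tc,\sa,\sz$, respectively, to the \emph{codewords}
\[
\mathtt{100000001},\quad \mathtt{100010001},\quad \mathtt{100101001},\quad \mathtt{101000101},\quad \mathtt{101010101}.
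\]

\begin{lemma}\label{lem:binary}
For every string $W$ over these five letters, $\pl(h(W))=\pl(W)$.
\end{lemma}

\begin{proof}
The codewords are palindromes, so $h$ maps palindromes to palindromes and $\pl(h(W))\leq\pl(W)$.

Conversely, take a palindromic factorization of $h(W)$ and move each cut to the nearest multiple of $9$. This keeps the cuts in nondecreasing order and moves each by at most $4$. Consider a factor $P=h(W)[p\dd q)$ whose cuts move to $9i$ and $9j$. It suffices to show that $W[i\dd j)$ is a palindrome, possibly empty. This is clear if $j-i\leq1$, so let $j-i\geq2$.

The string $\mathtt{11}$ occurs in $h(W)$ exactly across the boundaries between codewords. The factor $P$ contains the occurrence with midpoint $9(i+1)$, and its mirror image in $P$ has midpoint $p+q-9(i+1)$. Thus $9$ divides $p+q$. Since $|p+q-9(i+j)|\leq8$, we get $p+q=9(i+j)$. For each $t\in[0,j-i)$, the reflection of $P$ hence aligns the codewords of $W[i+t]$ and $W[j-1-t]$. At least the first five or the last five letters of the former lie in $P$. A codeword is a palindrome of length $9$, so these five letters determine it. Therefore $W[i+t]=W[j-1-t]$.
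\end{proof}

\paragraph{Parallel Computation.} Consider an ordered graph with $V$ vertices, $E\geq 1$ edges, and a target vertex $\tau$. Sort the edges by their tails, and turn each edge $(x,y)$ into the rule $(x,x,y-x)$. The tails increase along every path, so this rule list accepts if and only if $\tau$ is reachable from $0$. Lemma~\ref{lem:rules} yields a string $W$ of length $\cO(VE)$ such that
\begin{equation}\label{eq:graph}
\pl(W)=6E+2\ \text{ if $\tau$ is reachable},\qquad \pl(W)\geq 6E+3\ \text{ otherwise}.
\end{equation}

\begin{theorem}\label{the:nl}
Given a binary string $S$ and an integer $k$, deciding whether $\pl(S)\leq k$ is $\mathsf{NL}$-complete under logspace reductions.
\end{theorem}

\begin{proof}
For membership, guess the cuts from left to right, count them, and test each factor with two pointers. For hardness, output $S:=h(W)$ and $k:=6E+2$. This is correct by~\eqref{eq:graph} and Lemma~\ref{lem:binary}. All run lengths are $\cO(V)$, so $S$ can be written in logarithmic space.
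\end{proof}

In MPC, the size of a reduction determines the values of $\epsilon$ for which it gives a lower bound. To cover every $\epsilon>0.5$, we follow only short paths in each instance and use a constant number of phases of powering.

\begin{theorem}\label{the:mpc}
Assume Conjecture~\ref{con:cycle}. Let $\epsilon\in(0.5,1)$ and $\eta>0$ be constants with $(2+\eta)(1-\epsilon)\leq1$, and let $s=n^{1-\epsilon}$. No MPC algorithm with $\cO(s)$ memory per machine, polynomial total memory, and $o(\log n)$ rounds estimates the palindromic length of every binary string of length $n$ within additive error $n/s^{2+\eta}$ with probability at least $2/3$. In particular, for every $\epsilon\in(0.5,1)$, no such algorithm computes it exactly.
\end{theorem}

\begin{proof}
Suppose that $\mathcal{A}$ is such an algorithm. Set $\theta:=(2+\eta)(1-\epsilon)\leq1$, $\gamma:=\eta/4$, and $\delta:=\eta/(4+2\eta)$. We solve the cycle problem on $N$ vertices with $\cO(N^{1-\delta})$ memory per machine. Let $H:=\lceil N^\gamma\rceil$.

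\emph{Testing one value of a power.} Let $\rho$ be a permutation of $[0,2N)$, let $j\in[0,H]$, and let $y,z\in[0,2N)$. We show how to test whether $\rho^j(y)=z$. Form an ordered graph with a source and the vertices $(i,x)\in[0,H]\times[0,2N)$, numbered lexicographically. The source has one edge, to $(0,y)$. For $i<H$, the vertex $(i,x)$ has one edge, to $(i+1,\rho(x))$. The target $(j,z)$ is reachable if and only if $\rho^j(y)=z$. Let $W$ be the string in~\eqref{eq:graph}, $k:=6E+2$, and $\lambda:=|W|+2$. As $V,E=\Theta(HN)$, we have $N\leq\lambda=\cO(N^{2+2\gamma})$.

Let $m$ be the least positive integer with $(9m\lambda)^\theta>18\lambda$, and define
\[
S:=h\bigl((W\sa\sz)^m\bigr),\qquad n:=|S|=9m\lambda .
\]
By Fact~\ref{fct:sep} and Lemma~\ref{lem:binary}, $\pl(S)=m(k+2)$ if $\rho^j(y)=z$, and $\pl(S)\geq m(k+3)$ otherwise. The error allowed to $\mathcal{A}$ is $n/n^\theta<m/2$, so its output on $S$ answers the test.

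Since $\theta\leq1$, we have $m\geq2$. The minimality of $m$ gives $(n/2)^\theta\leq(9(m-1)\lambda)^\theta\leq18\lambda$, and so $s^{2+\eta}=n^\theta\leq36\lambda$. Consequently, $N\leq n\leq N^{\cO(1)}$ and
\[
s=\cO\bigl(N^{(2+2\gamma)/(2+\eta)}\bigr)=\cO(N^{1-\delta}).
\]
Each machine of $\mathcal{A}$ can thus be simulated by one of ours, and $\mathcal{A}$ takes $o(\log N)$ rounds. We build $S$ in $\cO(1)$ rounds with polynomial total memory: each edge yields its $\cO(1)$ runs locally, prefix sums give their positions in $W$, and each letter of $S$ is then found by one predecessor search.

\emph{Computing powers.} Run the test for all $\cO(HN^2)$ triples $(j,y,z)$ in parallel, each time taking the majority of $\cO(\log N)$ parallel repetitions. With high probability, we obtain the tables of $\rho^0,\ldots,\rho^H$ in $o(\log N)$ rounds on $N^{\cO(1)}$ machines.

\emph{Distinguishing the cycles.} Replace each input edge by two opposite arcs, and number the arcs by $[0,2N)$. Let $\pi$ map the arc $(x,y)$ to the unique arc $(y,z)$ with $z\neq x$. Sorting yields $\pi$ in $\cO(1)$ rounds. Every cycle of $\pi$ is an orientation of an input cycle, so $\pi^{N/2}(0)=0$ if and only if the input has two cycles. Apply the previous paragraph successively to $\rho=\pi^{H^i}$, for $i=0,\ldots,\lceil1/\gamma\rceil-1$; each phase supplies the permutation for the next. The number $N/2$ has at most $\lceil1/\gamma\rceil$ digits in base $H$, so $\cO(1)$ lookups in the tables give $\pi^{N/2}(0)$. The total is $o(\log N)$ rounds, which contradicts Conjecture~\ref{con:cycle}.

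The last claim follows because a suitable $\eta>0$ exists for every $\epsilon>0.5$.
\end{proof}

\begin{remark}
With polynomial total memory, the round bound is tight. From Fact~\ref{fct:maxpal}, we obtain the graph on $[0,n]$ whose edges are the nonempty palindromic fragments, and $\pl(S)$ is the distance from $0$ to $n$. It is found by $\lceil\log_2 n\rceil$ min-plus squarings, each taking $\cO(1)$ rounds and $\cO(n^3)$ total memory, for any $\epsilon\in(0,1)$.
\end{remark}

\paragraph{Compressed Strings.} The string $W_\cL$ has $\cO(E+1)$ runs, however large $V$ is. A compressed string can therefore hold a counter of exponential range.

\begin{theorem}\label{the:compressed}
Given $S$ and an integer $k$ in binary, deciding whether $\pl(S)\leq k$ is (1) $\mathsf{NP}$-complete if $S$ is a run-length encoded ternary string; and (2) $\mathsf{PSPACE}$-complete if $S$ is a binary string given by an SLP.
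\end{theorem}

\begin{proof}
(1) A string with $r$ runs has palindromic length at most $r$. We can thus guess at most $\min(k,r)$ factors and check each on its run-length encoding. For hardness, take a Subset Sum instance with target $\tau$ and items $w_1,\ldots,w_E\in[1,\tau]$. The list $\cL$ of the rules $(0,\tau-w_i,w_i)$ on $[0,\tau+1)$, with target $\tau$, accepts if and only if the instance has a solution. Lemma~\ref{lem:rules} gives the run-length encoding of $W_\cL$ in polynomial time.

(2) A position of $S$ has polynomially many bits, and a letter of $S$ can be extracted from the SLP in polynomial time. The nondeterministic algorithm in Theorem~\ref{the:nl} thus uses polynomial space, and membership follows from Savitch's theorem.

For hardness, we use Fact~\ref{fct:fj}. Number the locations by $[0,L)$ so that the initial one is $0$. Encode the state $(i,x)$ as $i(b+1)+x$, and let $V:=L(b+1)$. Shrink the guard $[g_1,g_2]$ of each transition to those $x\in[0,b]$ that satisfy $x+p\in[0,b]$, and discard the transition if the guard becomes empty. A transition $(i,p,g_1,g_2,j)$ now acts as the rule
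\[
\bigl(i(b+1)+g_1,\ \ i(b+1)+g_2,\ \ (j-i)(b+1)+p\bigr).
\]
Let $\Delta$ list these rules in any order. Let $\cL$ consist of $2V$ copies of $\Delta$, with the target state as its target. A shortest path between two states has fewer than $V$ transitions, so $\cL$ accepts if and only if the target is reachable.

Two copies of $\Delta$ contain an even number of rules. By Lemma~\ref{lem:rules}, $W_\cL=U^VY$, where $U$ has $\cO(|\Delta|)$ runs and $Y$ has $\cO(1)$ runs, all of length $\cO(V)$. Repeated squaring gives an SLP for $h(W_\cL)$ in polynomial time. We set $k:=12V|\Delta|+2$ and apply Lemmas~\ref{lem:rules} and~\ref{lem:binary}.
\end{proof}

\paragraph{Dynamic Strings.} For a tight exponent, we need a rule list that tests $2^\nu$ assignments with a counter whose range is only slightly larger than $2^\nu$. Abboud, Bringmann, Hermelin, and Shabtay~\cite{ABHS22} achieved this for Subset Sum through Behrend's convexity argument~\cite{Beh46}. The next lemma is a variant of their idea, which we prove directly.

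\begin{lemma}\label{lem:sat}
Fix an integer $\kappa\geq1$. Consider a CNF formula with $\kappa\mu$ variables and at most $m$ clauses, where $m\geq2$, and let $M:=2^\mu$. In $M(m\mu)^{\cO(1)}$ time, we can construct a list of $\cO(mM)$ rules on $[0,V)$, with $V\leq M^{\kappa+2}m^{\cO(1)}$, that accepts if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Split the variables into $\kappa$ groups of size $\mu$, and identify the assignments to a group with $[0,M)$. For $i\in[1,\kappa]$ and $y\in[0,M)$, let $z(i,y)\in\mathbb{Z}^{2\kappa+1}$ have $1$ in coordinate $i$, the value $y$ in coordinate $\kappa+i$, the value $y^2$ in the last coordinate, and $0$ elsewhere. We create $J\leq m+\kappa$ \emph{stages}, each offering a set of vectors:
\begin{itemize}
\item one stage per clause, offering every $z(i,y)$ such that assigning $y$ to group $i$ satisfies the clause;
\item one stage per group $i$, offering $-d\cdot z(i,y)$ for all $d\in[0,m]$ and $y\in[0,M)$.
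\end{itemize}

We claim that the formula is satisfiable if and only if we can choose one vector per stage with sum zero. Given a satisfying assignment $(y_1,\ldots,y_\kappa)$, each clause chooses $z(i,y_i)$ for a group $i$ that satisfies it. Group $i$ then chooses $-d_iz(i,y_i)$, where $d_i$ is the number of clauses that chose $i$.

Conversely, take a choice with sum zero. Suppose that group $i$ chooses $-d_iz(i,y_i)$ and that clause $j$ chooses $z(i_j,y'_j)$. By the first $2\kappa$ coordinates, exactly $d_i$ clauses have $i_j=i$, and their values $y'_j$ sum to $d_iy_i$. By the last coordinate,
\[
\sum_j(y'_j-y_{i_j})^2=\sum_j(y'_j)^2-2\sum_i d_iy_i^2+\sum_i d_iy_i^2=0 .
\]
Thus $y'_j=y_{i_j}$ for all $j$, and $(y_1,\ldots,y_\kappa)$ satisfies every clause.

Now read the vectors as integers in mixed radix. The first $\kappa$ coordinates have radix $m+1$, the next $\kappa$ have radix $mM$, and the last one is the most significant, with weight $Q:=(m+1)^\kappa(mM)^\kappa$. In the sum of any choice, each of the first $2\kappa$ coordinates is smaller in absolute value than its radix. By considering the least significant nonzero coordinate, we see that the integer sum is zero only if the vector sum is zero. Every offered integer has absolute value at most $A:=mM^2Q$. After adding $A$ to each, the offers lie in $[0,2A]$ and the required sum is $JA$.

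Finally, let $U:=2JA+1$ and $V:=(J+1)U$. We represent the partial sum $x$ after $j$ stages by $jU+x$. For $j=1,\ldots,J$ in turn, each offer $w$ of stage $j$ becomes the rule
\[
\bigl((j-1)U,\ \ (j-1)U+2(j-1)A,\ \ U+w\bigr),
\]
and the target is $JU+JA$. A subsequence that reaches the target must use exactly one rule of each stage, and every such subsequence passes the guards. The list therefore accepts if and only if the formula is satisfiable. It has at most $m\kappa M+\kappa(m+1)M$ rules, and $V=\cO(J^2A)\leq M^{\kappa+2}m^{\cO(1)}$.
\end{proof}

The second part of the next theorem says that decompressing the input has the optimal exponent, in the sense studied by Abboud et al.~\cite{ABBK17}.

\begin{theorem}\label{the:seth}
Assume SETH and let $\delta\in(0,1)$ be a constant. (1) No data structure preprocesses a binary string of length $n$ in polynomial time and then supports letter substitutions and queries for its palindromic length in $\cO(n^{1-\delta})$ amortized time each. (2) No algorithm computes the palindromic length of a run-length encoded ternary string of length $n$ with $r$ runs in $n^{1-\delta}r^{\cO(1)}$ time.
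\end{theorem}

\begin{proof}
Take a $q$-CNF formula with $\nu$ variables and $m=\cO(\nu^q)$ clauses. We write $\cO^*(\cdot)$ to hide factors polynomial in $\nu$. The constants $\kappa$, $C$, and $C'$ below do not depend on $q$.

(1) Suppose that such a data structure exists, with preprocessing time $\cO(n^C)$ for an integer $C\geq1$. Let $\kappa:=\lceil5/\delta\rceil$ and $C':=C(\kappa+3)$. After adding $\cO(1)$ dummy variables, $\nu=(\kappa+C')\mu$ for an integer $\mu$. Let $M:=2^\mu$. Each of the $M^{C'}$ assignments to the last $C'\mu$ variables leaves a formula on $\kappa\mu$ variables. Lemmas~\ref{lem:sat} and~\ref{lem:rules} turn this formula into a string $W$ with $\cO^*(M)$ markers, whose palindromic length tells us whether the formula is satisfiable. All these strings satisfy $|W|\leq n_0-3$, for a common bound $n_0=\cO^*(M^{\kappa+3})$. Define
\[
S_W:=h\bigl(W\,\sa\sz\,\ta^{n_0-|W|-2}\bigr).
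\]
By Fact~\ref{fct:sep} and Lemma~\ref{lem:binary}, $\pl(S_W)=\pl(W)+3$. The string $S_W$ differs from $h(\ta^{n_0})$ in $\cO^*(M)$ positions, which we can list in $\cO^*(M)$ time.

We preprocess $h(\ta^{n_0})$ once, in $\cO^*(M^{C'})$ time. For each assignment, we change the string into $S_W$, ask a query, and undo the changes. Since $(\kappa+3)\delta\geq5$, the total time is
\[
\cO^*\bigl(M^{C'+1+(\kappa+3)(1-\delta)}\bigr)=\cO^*\bigl(M^{C'+\kappa-1}\bigr)=\cO^*\bigl(2^{(1-1/(\kappa+C'))\nu}\bigr).
\]
This holds for every $q$, contradicting SETH.

(2) Suppose that the running time is $\cO(n^{1-\delta}r^C)$, with $C\geq1$. Let $\kappa:=\lceil(C+4)/\delta\rceil$, pad so that $\nu=\kappa\mu$, and apply the two lemmas to the whole formula. We obtain a string with $r=\cO^*(M)$ and $n=\cO^*(M^{\kappa+3})$. Satisfiability is then decided in $\cO^*(M^{(\kappa+3)(1-\delta)+C})=\cO^*(M^{\kappa-1})$ time, again contradicting SETH.
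\end{proof}

\section{The Algorithm}\label{sec:algo}

The reductions store information in the exact positions of the cuts. If an additive error is allowed, we can round the cuts to a grid and summarize a long fragment by a small table. The algorithm follows the familiar pattern of dynamic programming over portals~\cite{Aro98}, evaluated on a tree of constant depth as in~\cite{ANOY14}. The observation specific to palindromes is that it suffices to keep one maximal palindrome per grid cell.

\paragraph{Block Decomposition.} Fix a constant $\eta\in(0,0.5)$, and set
\[
w:=\lceil s^{(1-\eta)/2}\rceil,\qquad F:=\max(2,\lceil s^{\eta/2}\rceil),\qquad g_i:=\lceil s/w\rceil F^i,\qquad L_i:=wg_i .
\]
The \emph{blocks} of level $i$ are the intervals of cuts $[jL_i,\min((j+1)L_i,n)]$, for the integers $j\geq0$ with $jL_i<n$. A block of level $i\geq1$ is the union of at most $F$ blocks of level $i-1$, its \emph{children}. Let $t$ be the least level with $L_t\geq n$. Then $t=\cO(1)$, and the only block of level $t$ is the \emph{root} $[0,n]$. As $L_0=\Theta(s)$, there are $\cO(n/s)$ blocks in total. We give each its own machine.

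The \emph{portals} of a level-$i$ block are its two endpoints and the multiples of $g_i$ in it. There are at most $w+1$ of them. A \emph{cell} is a real interval $[p,p')$ between consecutive portals. The \emph{representative} of a cell is a longest maximal palindrome of $S$ whose midpoint lies in the cell; we store its two cuts. For $i\geq1$, every portal of a block is a portal of a child, and every cell is a union of cells of children.

\paragraph{The Tables.} Write $d(p,q):=\pl(S[p\dd q))$. The machine of a block $B$ computes the representatives of its cells and an estimate $D_B(p,q)$ of $d(p,q)$ for all its portals $p\leq q$. It sends these $\cO(w^2)$ words to its parent.

At level $0$, the machine receives the letters of $B$ and, through Fact~\ref{fct:maxpal}, the maximal palindromes with midpoints in $B$. It selects the representatives and computes $D_B(p,q):=d(p,q)$ locally.

At a higher level, the representative of a cell is the longest of the representatives of the cells it contains. To compute $D_B$, the machine builds a weighted acyclic graph $\Gamma_B$ whose vertices are the portals of the children. For vertices $p<q$, there are two kinds of arcs from $p$ to $q$.
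\begin{description}
\item[Table arc:] If $p$ and $q$ lie in a common child $C$, there is an arc of weight $D_C(p,q)$.
\item[Palindrome arc:] There is always an arc of weight $q-p-\ell+1$. Here $\ell$ is the greatest length of a palindromic fragment inside $S[p\dd q)$ that has the same midpoint as a representative received from a child, or $0$ if there is none. The arc stands for this fragment together with the remaining letters as single factors.
\end{description}
The value $\ell$ is found by trimming the representatives symmetrically, so no access to $S$ is needed. We let $D_B(p,q)$ be the distance from $p$ to $q$ in $\Gamma_B$. The messages received and the graph occupy $\cO(F^2w^2)=\cO(s)$ words.

\begin{lemma}\label{lem:error}
For all portals $p\leq q$ of a level-$i$ block $B$, we have $d(p,q)\leq D_B(p,q)\leq d(p,q)+7ig_i$.
\end{lemma}

\begin{proof}
We use induction on $i$; level $0$ is exact. Let $i\geq1$ and $g:=g_{i-1}$. Every arc stands for a palindromic factorization whose number of factors is at most its weight. This gives the first inequality.

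For the second, take an optimal factorization of $S[p\dd q)$. Call a factor \emph{crossing} if no child contains both of its cuts. A crossing factor has a boundary between two children strictly inside it, so there are fewer than $F$ of them. The other factors form at most $F$ \emph{segments}, one per child, each consisting of consecutive factors. For a cut $x$ in $B$, let $\bar x$ be the largest vertex of $\Gamma_B$ with $\bar x\leq x$. This rounding is monotone, moves a cut by less than $g$, fixes $p$ and $q$, and maps the cuts of a child to portals of that child. We replace each segment or crossing factor $S[x\dd y)$ by an arc from $\bar x$ to $\bar y$, or by nothing if $\bar x=\bar y$.
\begin{description}
\item[Case A:] $S[x\dd y)$ is a segment. By Fact~\ref{fct:lip}, $d(\bar x,\bar y)\leq d(x,y)+2g$. By induction, the table arc has weight at most $d(x,y)+2g+7(i-1)g$.
\item[Case B:] $S[x\dd y)$ is a crossing factor. Its midpoint $z$ lies in a cell of a child. The representative of this cell has length at least $y-x$, and its midpoint $z'$ satisfies $|z-z'|\leq g$. Both $z'-\bar x$ and $\bar y-z'$ are at least $(y-x)/2-2g$. Trimming the representative thus shows that $\ell\geq y-x-4g$; this is trivial if the right-hand side is not positive. Since $\bar y-\bar x\leq y-x+g$, the palindrome arc has weight at most $1+5g$.
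\end{description}
These arcs form a path from $p$ to $q$ of weight at most $d(p,q)+F\,(2g+7(i-1)g)+5Fg=d(p,q)+7ig_i$.
\end{proof}

If $t=0$, the estimate at the root is exact. Otherwise $L_t<Fn$, and Lemma~\ref{lem:error} bounds its error by $7tFn/w=\cO(n/s^{1/2-\eta})$.

To recover a factorization, we go back down the tree, starting with the request $(0,n)$ at the root. Each block receives at most $w$ requests, which are non-overlapping intervals between its portals. A block of positive level replaces each request by a shortest path in $\Gamma_B$. It outputs the fragment of each palindrome arc, and passes each table arc to the corresponding child as a request. A block of level $0$ outputs optimal factorizations of its requests. After sorting the output fragments, we add the uncovered letters as single factors. The number of factors is at most the estimate at the root. Both passes take $\cO(t)=\cO(1)$ rounds on $\cO(n/s)$ machines, and all local computations take polynomial time. Since the guarantee only weakens as $\eta$ grows, we have proved the following.

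\begin{theorem}\label{the:apx}
Let $\epsilon\in(0,1)$ and $\eta>0$ be constants, and let $s=n^{1-\epsilon}$. Given a string $S$ of length $n$, a deterministic MPC algorithm finds a palindromic factorization with at most $\pl(S)+\cO(n/s^{1/2-\eta})$ factors in $\cO(1)$ rounds, using $\cO(s)$ memory per machine and $\cO(n)$ total memory.
\end{theorem}

\section{Concluding Remarks}\label{sec:con}

Periodic fragments are harmless for maximal palindromes: a constant number of longest common prefix queries per block takes care of them~\cite{Pis25}. In a factorization, the position of a cut inside a periodic fragment serves as memory, and three markers suffice to update it. All our lower bounds come from this one mechanism. Three questions remain open:
\begin{itemize}
\item Can the palindromic length be computed exactly in $\cO(1)$ MPC rounds for some $\epsilon\in(0,0.5]$? Our reduction has quadratic size and says nothing about this range.
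\item What is the largest $c$ for which additive error $n/s^{c-\eta}$ is attainable in $\cO(1)$ rounds, for all $\epsilon$ and all $\eta>0$? We have shown that $c\geq1/2$ and, under Conjecture~\ref{con:cycle}, that $c\leq2$.
\item Is there an $\cO(1)$-round constant-factor approximation? Theorem~\ref{the:apx} gives one only when $\pl(S)=\Omega(n/s^{1/2-\eta})$.
\end{itemize}

\end{document}
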